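\documentclass[10pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\A}{\mathcal{A}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Hl}{\mathcal{H}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Tn}{T_{\mathbf{n}}}
\newcommand{\dn}{\partial_{\mathbf{n}}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{\bf Max-Norm Stabilization of the $2$-D Heat Equation\\ from Boundary Sets of Positive Harmonic Measure\\ on Bounded Finitely Connected Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

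\begin{abstract}
Modal decomposition is known to stabilize the $2$-D heat equation in the max norm when the boundary is smooth and entirely actuated. We determine which parts of the boundary suffice when no regularity is assumed. Consider a bounded, finitely connected planar domain without isolated boundary points, and a bounded time-independent reaction coefficient. We prove that bounded Dirichlet controls on a measurable boundary set achieve max-norm stabilization at every exponential rate if and only if this set has positive harmonic measure. Here the two sides of a crack count as distinct. The controller is an explicit static feedback of finitely many modes, and our overshoot bound depends on the set only through its harmonic measure. If the boundary is locally the graph of a continuous function, or if the logarithm of the Green function is integrable, as for the Koch snowflake, then switching between such feedbacks brings the state to zero in any prescribed time. The harmonic-measure criterion can fail on infinitely connected planar domains, and on $3$-D domains homeomorphic to a ball. The proof rests on a Carleman estimate in conformal coordinates, whose weight has no critical point and can increase outward only on the actuated set.
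\end{abstract}

\section{Introduction}

Diffusion processes often take place in domains with corners, cusps, cracks or fractal walls, and only part of the boundary can be actuated. The quantity to be regulated, a temperature or a concentration, usually has to be small at every point. One is thus led to ask from which parts of a rough boundary the heat equation can be stabilized in the max norm.

For smooth domains in several dimensions, boundary controllers based on modal decomposition are designed in \cite{Barbu,Munteanu}, and output feedback is treated in \cite{LMP}. Ouchdiri, Belhadjoudja, Maghenem, Benjelloun and Saoud \cite{OBMBS} show that the controller of \cite{Munteanu} gives $H^2$ stability in $2$-D and $3$-D, and hence decay of the max norm. They assume a fully actuated $\mathcal{C}^3$ boundary, and they leave nonsmooth domains as an open problem. Dynamic backstepping controllers for Lipschitz domains are proposed in \cite{Vazquez}. Quantitative rapid stabilization, and its use for finite-time stabilization, are developed in \cite{CoronNguyen} in one dimension and in \cite{Xiang} for interior controls.

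When the actuated set is merely measurable, the obstacle is unique continuation: the normal derivative of an unstable mode must not vanish on that set. For harmonic functions in Lipschitz domains, this is a question of Lin \cite{Lin}. It is answered in \cite{Tolsa} for small Lipschitz constants, and in the plane it follows from complex analysis \cite{Vita}. The quantitative results that control theory needs are published under stronger assumptions. Observability of the heat equation from a boundary set of positive measure is proved in \cite{AEWZ} for locally star-shaped Lipschitz domains, when the set lies in an analytic piece of the boundary. For $W^{2,\infty}$ domains, elliptic estimates are obtained in \cite{BurqZuily}, and observability of the heat equation in \cite{CLL}. These results hold in every dimension.

We settle the stabilization problem for all bounded, finitely connected planar domains without isolated boundary points. A measurable subset of the conformal boundary allows max-norm stabilization at every rate exactly when its harmonic measure is positive (Theorem~\ref{thm1}). The set may be nowhere dense, and the boundary need not contain any rectifiable arc. If the boundary is locally a continuous graph, with any modulus of continuity, then the overshoot at a large rate $\sigma$ is at most $e^{C\sigma^{2/3}}$. On these domains, and on those whose Green function has an integrable logarithm, we also obtain stabilization in any prescribed time (Theorem~\ref{thm2}).

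The $H^2$ route of \cite{OBMBS} is not available, since the controls are discontinuous and the eigenfunctions need not belong to $H^2(\Omega)$. They do belong to $H^2$ after a conformal change of variables, and we take their normal derivatives there. The main step is a lower bound for a Gram matrix of these derivatives. It follows from a quantitative boundary uniqueness theorem for vector-valued solutions of $|\Delta Y|\le\Lambda|Y|$ (Theorem~\ref{thm3}). We prove that theorem with a Carleman weight whose gradient is essentially a product of two holomorphic functions. The first has positive real part and absorbs the roughness of the domain. The second turns the gradient so that it can point outward only on the actuated set. Neither vanishes, so the weight has no critical point. Holomorphic phases adapted to an open part of a smooth boundary were used earlier, for inverse problems, in \cite{IUY}.

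Section~\ref{sec2} contains the preliminaries, Section~\ref{sec3} the system and the controller, Section~\ref{sec4} the main results, and Section~\ref{sec5} the counterexamples.

\textit{Notations.} We identify $\R^2$ with $\mathbb{C}$ and write $\partial,\bar\partial:=\frac12(\partial_{x_1}\mp i\partial_{x_2})$. The unit disc and circle are $\D$ and $\T$, the disc of center $x$ and radius $\eta$ is $B(x,\eta)$, and $\varrho(z):=1-|z|$. The outward normal derivative is $\dn$, and $\partial_r$ is the radial derivative. The symbol $|\cdot|$ stands for the Euclidean norm of a vector, the area of a planar set, or the length of a subset of a circle. Integrals are taken with respect to area $dA$ or arc length $ds$, according to the set. The indicator of $X$ is $\one_X$, and $\delta_0$ is the unit mass at $0$. The positive constants $c$ and $C$ may change from line to line.

\section{Preliminaries}\label{sec2}

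Except in Section~\ref{sec5}, $\Omega\subset\R^2$ is a bounded domain whose complement has finitely many components, none of them a single point. We say that $\Omega$ is \emph{of class $\mathcal{C}^0$} if, near each boundary point and after a rotation, it is the region above the graph of a continuous function. We denote by $G$ the Green function of $\Omega$ with a fixed pole.

\subsection{The Conformal Boundary}

We recall some classical facts \cite{Conway,GM}. By Koebe's theorem, there is a conformal bijection $f:\Oc\to\Omega$, where $\Oc$ is a bounded domain whose boundary consists of $J$ disjoint circles. We prescribe boundary data on $\partial\Oc$. If $\partial\Omega$ consists of disjoint Jordan curves, then $f$ extends to a homeomorphism of the closures, and $\partial\Oc$ is identified with $\partial\Omega$. In general, $\partial\Oc$ is the prime-end boundary, which distinguishes the two sides of a crack.

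Harmonic measure is conformally invariant, and on $\partial\Oc$ it is comparable to arc length. Hence a set $E\subset\partial\Oc$ has \emph{positive harmonic measure} if and only if $|E|>0$. For rectifiable Jordan boundaries, in particular Lipschitz ones, this means that $f(E)$ has positive length.

For each $l\in\{1,\dots,J\}$, we fix a M\"obius map $\iota_l$ that sends $\T$ onto the $l$-th circle and the annulus $\{r_0<|z|<1\}$ into $\Oc$. Here $r_0\in(\frac12,1)$ is chosen so that the $J$ images have disjoint closures. We set
\[
f_l:=f\circ\iota_l,\qquad r_k:=1-2^{-k}(1-r_0),\qquad
\Omega_o:=\Omega\setminus\bigcup_{l}f_l(\{r_3<|z|<1\}).
\]
The set $\Omega_o$ is compact. Dependence of a constant on $\Omega$ includes dependence on these choices.

\subsection{The Heat Operator}

Let $\lambda\in L^\infty(\Omega;\R)$, and let $\A:=\Delta+\lambda$ with domain $\{\varphi\in H^1_0(\Omega):\Delta\varphi\in L^2(\Omega)\}$. This self-adjoint operator has eigenvalues $\mu_1\ge\mu_2\ge\cdots\to-\infty$ and an orthonormal basis of real eigenfunctions $\varphi_j$. The kernel of $e^{t\A}$ is nonnegative, and it is at most $e^{t\|\lambda\|_{L^\infty}}$ times the heat kernel of $\R^2$ \cite{Davies}. Hence each $\varphi_j$ is bounded. Moreover, for
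\[
\sigma\ge\sigma_o:=\max\{1,\|\lambda\|_{L^\infty},|\mu_1|\}
\]
and $0\le t\le1/\sigma$, we have
\begin{equation}\label{heat}
\|e^{t\A}\|_{L^\infty\to L^\infty}\le e,\qquad
\|e^{\A/\sigma}\|_{L^2\to L^\infty}\le e\sqrt\sigma,\qquad
\#\{j:\mu_j\ge-\sigma\}\le|\Omega|\sigma .
\end{equation}
The last bound follows from $\operatorname{tr}e^{\A/\sigma}\le e|\Omega|\sigma/(4\pi)$.

\subsection{The Lifting and Normal Trace Operators}

For $g\in L^\infty(\partial\Oc)$, let $\Hl g$ be the harmonic function on $\Omega$ such that $(\Hl g)\circ f$ is the Poisson integral of $g$. It satisfies $\|\Hl g\|_{L^\infty}\le\|g\|_{L^\infty}$. The next lemma is proved in Appendix~\ref{appA}.

\begin{lemma}\label{lemreg}
Let $Y\in H^1_0(\Omega;\R^d)$ be bounded, with $|\Delta Y|\le\Lambda|Y|$ for some $\Lambda>0$. Then $Y\circ f\in H^2(\Oc)\cap H_0^1(\Oc)$.
\end{lemma}

For such $Y$, we define $\Tn(Y):=\dn(Y\circ f)\in L^2(\partial\Oc;\R^d)$. Changing variables and applying Green's formula on $\Oc$, first for smooth $g$ and then by density in $L^2(\partial\Oc)$, we obtain
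\begin{equation}\label{green}
\langle\Hl g,\Delta\varphi_j\rangle_{L^2(\Omega)}=\int_{\partial\Oc}g\,\Tn(\varphi_j)\qquad\forall g\in L^\infty(\partial\Oc).
\end{equation}

\subsection{The Cost Function}

The geometry enters our bounds through one function. To a finite positive measure $m\ne0$ on $\bar\D$, of mass $M$, we associate the following functions of $z\in\D$:
\[
P_m:=\int\frac{1+\bar az}{1-\bar az}\,dm(a),\qquad
q_m:=\int\frac{(1-|a|^2)^2}{|1-\bar az|^4}\,dm(a),\qquad
L_m:=\int\log\frac{2e}{|1-\bar az|}\,dm(a).
\]
Direct computation gives
\begin{equation}\label{PL}
\re P_m=\int\frac{1-|az|^2}{|1-\bar az|^2}\,dm(a)=M+2|z|\partial_rL_m,\qquad
\frac{M\varrho}{2}\le|P_m|\le\frac{2M}{\varrho},\qquad M\le L_m\le M\log\frac{2e}{\varrho}.
\end{equation}
For $K>0$, we let
\[
\omega_{m,K}:=\big(q_m+K^{-1}|P_m|^2\one_{\{L_m\le K\}}\big)\big(|P_m|^2+\varrho^{-2}\big).
\]
This will be the coefficient on the left-hand side of our Carleman estimate. For $\Lambda\ge1$, let $R_\Lambda$ be the smallest $r\in[r_3,1)$ such that the sets $f_l(\{r<|z|<1\})$ have total area at most $1/(8\Lambda)$.

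\begin{definition}\label{defK}
For $\Lambda\ge1$, $\K(\Lambda)$ is the infimum of the numbers $K\ge\Lambda^{2/3}$ such that, for each $l$, some measure $m$ satisfies
\begin{equation}\label{adm}
L_m\le K\ \text{ on }\{|z|\le R_\Lambda\},\qquad
\omega_{m,K}\ge\Lambda^2(1+|f_l'|^4)\ \text{ on }\{r_1\le|z|<1\}.
\end{equation}
\end{definition}

The following bounds are proved in Appendix~\ref{appB}.

\begin{lemma}\label{lemK}
The following properties hold.
\begin{itemize}
\item[(i)] $\K(\Lambda)<+\infty$ for every $\Lambda\ge1$.
\item[(ii)] If $\log G\in L^1(\Omega)$, then $\sum_{k\ge0}2^{-k}\K(2^k)<+\infty$.
\item[(iii)] If $\Omega$ is of class $\mathcal{C}^0$, then $\K(\Lambda)\le C\Lambda^{2/3}$, with $C$ depending only on $\Omega$.
\end{itemize}
\end{lemma}

\begin{remark}
By Harnack's inequality, $-\log G$ is at most an affine function of the quasihyperbolic distance to the pole. This distance is integrable on John domains \cite{SS}. Hence (ii) applies to them, and in particular to the Koch snowflake.
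\end{remark}

\section{Problem Formulation}\label{sec3}

Given a measurable set $E\subset\partial\Oc$, we consider
\[
\Sigma:\ \left\{
\begin{aligned}
&\partial_tu=\Delta u+\lambda u&&\text{on }\Omega\times(0,+\infty),\\
&u\circ f=v&&\text{on }\partial\Oc\times(0,+\infty),\\
&u(\cdot,0)=u_o&&\text{on }\Omega,
\end{aligned}\right.
\]
where $u_o\in L^\infty(\Omega)$ and the control $v$ vanishes outside $E$.

\begin{definition}
For $v\in\mathcal{C}^1([0,T];L^\infty(\partial\Oc))$, the solution to $\Sigma$ is $u:=w+\Hl v$, where
\begin{equation}\label{duh}
w(t):=e^{t\A}\big(u_o-\Hl v(0)\big)+\int_0^te^{(t-s)\A}g(s)\,ds,\qquad g:=\lambda\Hl v-\Hl\partial_tv .
\end{equation}
Controls that are piecewise $\mathcal{C}^1$ in time are treated by concatenation.
\end{definition}

This solution is bounded, continuous in time with values in $L^2(\Omega)$, and satisfies the equation in the sense of distributions. No compatibility between $u_o$ and $v$ is required. Our objective is to make $\|u(\cdot,t)\|_{L^\infty(\Omega)}$ decay at a prescribed rate, or vanish at a prescribed time.

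\subsection{The Controller}

Fix $\sigma\ge\sigma_o$, and let $N\ge1$ be the number of eigenvalues $\mu_j\ge-\sigma$. Set
\[
U(t):=\big(\langle u(\cdot,t),\varphi_j\rangle_{L^2(\Omega)}\big)_{j\le N},\qquad
\Lc:=\big(\Tn(\varphi_j)\big)_{j\le N},\qquad
\theta_j:=\frac{3\sigma-\mu_j}{6\sigma}\in\Big[\frac13,\frac23\Big],
\]
and $\Theta:=\operatorname{diag}(\theta_1,\dots,\theta_N)$. By \eqref{duh}, we have $\dot U_j=\mu_jU_j+\langle\Hl v,(\lambda-\mu_j)\varphi_j\rangle_{L^2(\Omega)}$. Since $(\lambda-\mu_j)\varphi_j=-\Delta\varphi_j$, identity \eqref{green} gives
\begin{equation}\label{modes}
\dot U=(3\sigma I-6\sigma\Theta)U-\int_{\partial\Oc}v\,\Lc .
\end{equation}
As in \cite{Munteanu}, the gain is obtained by inverting a sum of rescaled Gram matrices. We use
\begin{equation}\label{W}
B:=\int_E\frac{\Lc\Lc^\top}{1+|\Lc|},\qquad
W:=\sum_{k\ge0}\Theta^kB\Theta^k,\qquad\text{that is,}\quad W_{jj'}=\frac{B_{jj'}}{1-\theta_j\theta_{j'}} .
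\end{equation}
We show below that $W$ is invertible when $|E|>0$. The controller is
\begin{equation}\label{ctrl}
v(\zeta,t):=6\sigma\,\frac{\one_E(\zeta)}{1+|\Lc(\zeta)|}\,\Lc(\zeta)^\top\Theta^{-1}W^{-1}U(t).
\end{equation}
Since $B=W-\Theta W\Theta$, we have $B\Theta^{-1}W^{-1}=W\Theta^{-1}W^{-1}-\Theta$. Thus \eqref{modes} becomes
\begin{equation}\label{cl}
\dot U=-WSW^{-1}U,\qquad S:=6\sigma\Theta^{-1}-3\sigma I ,
\end{equation}
where $S$ is diagonal with entries in $[6\sigma,15\sigma]$.

\section{Max-Norm Stabilization}\label{sec4}

\begin{theorem}\label{thm1}
Let $\Omega\subset\R^2$ be a bounded, finitely connected domain without isolated boundary points. Let $\lambda\in L^\infty(\Omega;\R)$, and let $E\subset\partial\Oc$ be measurable.
\begin{itemize}
\item[(i)] If $|E|\ge\alpha>0$, then $W$ is invertible for every $\sigma\ge\sigma_o$. For every $u_o\in L^\infty(\Omega)$, the system $\Sigma$ under \eqref{ctrl} has a unique solution, and
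\begin{equation}\label{main}
\|u(\cdot,t)\|_{L^\infty(\Omega)}+\|v(\cdot,t)\|_{L^\infty(\partial\Oc)}
\le e^{C\K(16\sigma)}\,\|u_o\|_{L^\infty(\Omega)}\,e^{-\sigma t}\qquad\forall t\ge0,
\end{equation}
where $C$ depends only on $\Omega$ and $\alpha$. If $\Omega$ is of class $\mathcal{C}^0$, the overshoot is at most $e^{C\sigma^{2/3}}$.
\item[(ii)] If $|E|=0$, then $u(\cdot,t)=e^{t\A}u_o$ for every control.
\end{itemize}
Hence $\Sigma$ can be stabilized in the max norm at every exponential rate if and only if $E$ has positive harmonic measure.
\end{theorem}

\begin{theorem}\label{thm2}
Under the hypotheses of Theorem~\ref{thm1}(i), assume that $\Omega$ is of class $\mathcal{C}^0$ or that $\log G\in L^1(\Omega)$. Let $T>0$. There exist an integer $k_o$, times $0=t_{k_o}<t_{k_o+1}<\cdots\to T$, and a constant $\Gamma$ with the following property. If \eqref{ctrl} is applied with $\sigma=2^k$ on $[t_k,t_{k+1})$, then, for every $u_o\in L^\infty(\Omega)$,
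\begin{equation}\label{fixed}
\|u(\cdot,t)\|_{L^\infty(\Omega)}+\|v(\cdot,t)\|_{L^\infty(\partial\Oc)}\le\Gamma e^{-(k-k_o)}\|u_o\|_{L^\infty(\Omega)}\qquad\forall t\in[t_k,t_{k+1}).
\end{equation}
In particular, $\Sigma$ is null controllable in time $T$ by bounded controls on $E$. If $\Omega$ is of class $\mathcal{C}^0$, one can take $\Gamma=\exp\big(C(\sigma_o^{2/3}+T^{-2})\big)$, with $C$ depending only on $\Omega$ and $\alpha$.
\end{theorem}

\subsection{Proof of Theorem \ref{thm1}}

Item (ii) holds because $\Hl v=0$. Item (i) rests on the following result, which is proved in Sections~\ref{secweights} and~\ref{secproof3}.

\begin{theorem}\label{thm3}
Let $\Omega$ be as in Theorem~\ref{thm1}, let $\Lambda\ge1$, and let $Y\in H_0^1(\Omega;\R^d)$ be bounded, with $|\Delta Y|\le\Lambda|Y|$. For every measurable $E\subset\partial\Oc$ with $|E|\ge\alpha>0$,
\begin{equation}\label{obs}
\|Y\|_{L^2(\Omega)}\le e^{C\K(\Lambda)}\,\|\Tn(Y)\|_{L^2(E)},
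\end{equation}
where $C$ depends only on $\Omega$ and $\alpha$, and not on $d$. In particular, $\Tn(Y)\ne0$ almost everywhere unless $Y=0$.
\end{theorem}

In this subsection, $\Gamma$ denotes any quantity of the form $e^{C\K(16\sigma)}$. Since $\K(\Lambda)\ge\Lambda^{2/3}$, such a quantity absorbs constants and powers of $\sigma$.

$\bullet$ \textit{Lower bound on $W$}: given $\xi\in\R^N$, let
\[
Y:=(Y_k)_{k\ge0},\qquad Y_k:=\sum_{j\le N}\xi_j\theta_j^k\varphi_j .
\]
The function $Y$ takes its values in a finite-dimensional subspace of $\ell^2$, which we identify with some $\R^d$. Since $\Delta Y_k=(3\sigma-\lambda)Y_k-6\sigma Y_{k+1}$, we have $|\Delta Y|\le16\sigma|Y|$. Moreover, $\|Y\|_{L^2(\Omega)}\ge|\xi|$, and \eqref{W} gives
\[
\xi^\top W\xi=\int_E\frac{|\Tn(Y)|^2}{1+|\Lc|}.
\]
Taking $g=\operatorname{sign}\Tn(\varphi_j)$ in \eqref{green} yields $\|\Tn(\varphi_j)\|_{L^1}\le2\sigma|\Omega|^{1/2}$ for $j\le N$. So $\|\Lc\|_{L^1}\le C\sigma^2$ by \eqref{heat}. By Chebyshev's inequality, $|\Lc|\le C\sigma^2$ on a subset of $E$ of length at least $\alpha/2$. Theorem~\ref{thm3}, applied on this subset, gives $\xi^\top W\xi\ge\Gamma^{-1}|\xi|^2$. Hence $\|W^{-1}\|\le\Gamma$.

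$\bullet$ \textit{The first $N$ modes}: by \eqref{cl}, any closed-loop solution satisfies $U(t)=We^{-tS}W^{-1}U(0)$. This determines $v$, and then $u$. Conversely, the control so defined produces this same $U$, by uniqueness for \eqref{modes}. Thus the closed loop is well posed. Normalize $\|u_o\|_{L^\infty}=1$. Since $|U(0)|\le|\Omega|^{1/2}$ and $\|W\|\le C\sigma^2$, we obtain
\begin{equation}\label{low}
|U(t)|+\|v(t)\|_{L^\infty}+\|\partial_tv(t)\|_{L^\infty}+\|g(t)\|_{L^\infty}\le\Gamma e^{-6\sigma t}.
\end{equation}
So the projection of $w=u-\Hl v$ on the first $N$ modes has $L^2$ norm at most $\Gamma e^{-6\sigma t}$.

$\bullet$ \textit{The remaining modes and the max norm}: on the span of the remaining modes, $e^{t\A}$ has norm at most $e^{-\sigma t}$. Hence \eqref{duh} and \eqref{low} give $\|w(t)\|_{L^2}\le\Gamma e^{-\sigma t}$. For $t\le1/\sigma$, \eqref{heat} and \eqref{duh} give $\|w(t)\|_{L^\infty}\le\Gamma$. For $t\ge1/\sigma$, Duhamel's formula on $[t-1/\sigma,t]$ gives
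\[
\|w(t)\|_{L^\infty}\le e\sqrt\sigma\,\|w(t-1/\sigma)\|_{L^2}+e\sup_{s\ge t-1/\sigma}\|g(s)\|_{L^\infty}\le\Gamma e^{-\sigma t}.
\]
Together with \eqref{low}, this proves \eqref{main}. By Lemma~\ref{lemK}, the overshoot is finite, and it is at most $e^{C\sigma^{2/3}}$ in the $\mathcal{C}^0$ case. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}

We use the iteration of \cite{LR}, in the feedback form of \cite{CoronNguyen,Xiang}. Let $\Gamma_k:=e^{C\K(2^{k+4})}$ be the overshoot in \eqref{main} for $\sigma=2^k$, and let $T_k:=2^{-k}(1+\log\Gamma_{k+1})$. By Lemma~\ref{lemK}, $\sum_kT_k<+\infty$. Let $k_o$ be the least integer such that $2^{k_o}\ge\sigma_o$ and $\sum_{k\ge k_o}T_k\le T$. Choose the times so that $t_{k+1}-t_k\ge T_k$ and $t_k\to T$.

Set $a_k:=\Gamma_k\|u(\cdot,t_k)\|_{L^\infty}$. By \eqref{main}, the left-hand side of \eqref{fixed} is at most $a_k$, and
\[
a_{k+1}\le\Gamma_{k+1}e^{-2^kT_k}a_k=a_k/e .
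\]
This proves \eqref{fixed} with $\Gamma=\Gamma_{k_o}$. In the $\mathcal{C}^0$ case, $T_k\le C2^{-k/3}$. Hence $2^{k_o}\le C(\sigma_o+T^{-3})$, which gives the stated value of $\Gamma$. \hfill$\square$

\subsection{Construction of the Carleman Weights}\label{secweights}

The first lemma comes from the classical weighted $\bar\partial$ identity; see \cite{Hormander}.

\begin{lemma}\label{lemcarl}
Let $Z\in H^2(\D;\R^d)\cap H_0^1(\D;\R^d)$. Let $\psi$ be smooth on a neighborhood in $\bar\D$ of the support of $Z$. Assume that, there, $\Delta\psi>0$, $\log\Delta\psi$ is subharmonic, and $|\nabla\log\Delta\psi|\le C_1/\varrho$. Then, with $c$ depending only on $C_1$,
\begin{equation}\label{carl}
c\int_\D\Delta\psi\,\big(|\nabla\psi|^2+\varrho^{-2}\big)|Z|^2e^{2\psi}\le\int_\D|\Delta Z|^2e^{2\psi}+2\int_\T\dn\psi\,|\dn Z|^2e^{2\psi}.
\end{equation}
\end{lemma}

\begin{proof}
By summing over the components, we may take $d=1$. We may also take $\psi$ smooth on $\bar\D$, by modifying it away from the support of $Z$. Suppose first that $Z$ is smooth, and let $V:=2e^\psi\partial Z$. Then $|V|=e^\psi|\nabla Z|$ and $\bar\partial V-V\bar\partial\psi=\frac12e^\psi\Delta Z$. Expanding the squares gives
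\[
|\bar\partial V-V\bar\partial\psi|^2-|\partial V+V\partial\psi|^2=-\big(|\partial V|^2-|\bar\partial V|^2\big)-\tfrac12\nabla\psi\cdot\nabla|V|^2 .
\]
The term in parentheses is the Jacobian of $V$, so its integral over $\D$ is $\frac12\operatorname{Im}\oint_\T\bar V\,dV$. On $\T$, we have $V=\bar z\,e^\psi\dn Z$, so this integral equals $-\frac12\int_\T|V|^2\le0$. Integrating the last term by parts, we obtain
\begin{equation}\label{grad}
2\int_\D\Delta\psi\,|\nabla Z|^2e^{2\psi}\le\int_\D|\Delta Z|^2e^{2\psi}+2\int_\T\dn\psi\,|\dn Z|^2e^{2\psi}.
\end{equation}
This holds for any smooth $\psi$, and it extends by density to $Z\in H^2\cap H_0^1$.

Next, let $\tilde\psi:=\psi+\frac12\log\Delta\psi$, which is subharmonic near the support of $Z$, and let $\tilde Z:=e^{\tilde\psi}Z$. Integration by parts and Hardy's inequality give
\[
\int_\D\Delta\psi\,|\nabla Z|^2e^{2\psi}=\int_\D|\nabla\tilde Z|^2+\big(|\nabla\tilde\psi|^2+\Delta\tilde\psi\big)\tilde Z^2\ge\int_\D\Big(\frac1{4\varrho^2}+|\nabla\tilde\psi|^2\Big)\tilde Z^2 .
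\]
Since $|\nabla\psi|\le|\nabla\tilde\psi|+C_1/(2\varrho)$, inequality \eqref{carl} follows from \eqref{grad}.
\end{proof}

The second lemma provides the factor that turns the gradient of the weight. Its building blocks are the bounded functions used by Pommerenke to compute the analytic capacity of linear sets \cite{Pommerenke}.

\begin{lemma}\label{lemturn}
Let $F\subset\T$ be measurable, with $|F|\ge\beta>0$. There is a holomorphic function $Q$ on $\D$ such that $1\le|Q|\le C$, and such that $\zeta Q(\zeta)$ is real and positive for almost every $\zeta\in\T\setminus F$. The constant $C$ depends only on $\beta$.
\end{lemma}

\begin{proof}
The function $t\mapsto\int_0^t(\one_F(e^{is})-|F|/2\pi)\,ds$ is continuous and periodic. After a rotation, we may assume that its minimum is attained at $0$. With $\eta:=\beta/(4\pi)$, we then have $\int_0^t\one_F(e^{is})\,ds\ge2\eta t$ for all $t\ge0$. Hence the sets
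\[
F_k:=F\cap\{e^{it}:\eta^{k+1}<t\le\eta^k\},\qquad k\ge0,
\]
satisfy $\eta^{k+1}\le|F_k|\le\eta^k$. Define
\[
p_k(z):=\frac18\int_{F_k}\frac{\zeta+z}{\zeta-z}\,ds(\zeta),\qquad g_k(z):=\frac{\tan p_k(z)}{\tan p_k(1)} .
\]
We have $0\le\re p_k\le\pi/4$ on $\D$, and $\re p_k=0$ almost everywhere on $\T\setminus F$. The number $p_k(1)=-\frac i8\int_{\{e^{it}\in F_k\}}\cot(t/2)\,dt$ is imaginary, of modulus at least $\eta/8$. On the strip $\{|\re p|\le\pi/4\}$, the tangent is bounded by $1$ and is $2$-Lipschitz. Therefore $|g_k|\le C$, and $g_k$ is real almost everywhere on $\T\setminus F$.

If $|1-z|\ge2\eta^k$, then $|p_k(z)|\le C\eta^k/|1-z|$. If $|1-z|\le\eta^{k+1}/4$, then $|p_k(z)-p_k(1)|\le C|1-z|/\eta^k$. Combining these bounds with $|g_k|\le C$, we get, on all of $\D$,
\[
|g_k(z)|\le C\eta^k/|1-z|,\qquad|g_k(z)-1|\le C|1-z|/\eta^k .
\]
We use the first bound when $\eta^k<|1-z|$, and the second one otherwise. It follows that $\sum_kg_k$ converges uniformly away from $z=1$, and that
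\[
\Big|\sum_{k\ge0}g_k(z)-\frac{\log|1-z|}{\log\eta}\Big|\le C .
\]
Thus $Q(z):=-(1-z)^{-2}\exp\big(2\log\eta\,\sum_kg_k(z)\big)$ satisfies $c\le|Q|\le C$. Since $-\zeta(1-\zeta)^{-2}=|1-\zeta|^{-2}$ on $\T$, we have $\zeta Q(\zeta)>0$ almost everywhere outside $F$. It remains to multiply $Q$ by $1/c$.
\end{proof}

\begin{lemma}\label{lemweight}
Let $m$ be a positive measure with compact support in $\D$, of mass $M\in(0,K]$. Consider either of the following cases:
\begin{itemize}
\item[(a)] $F=\emptyset$ and $X:=\{\frac12<|z|<1\}$;
\item[(b)] $F\subset\T$ is measurable, $|F|\ge\beta>0$, $|P_m|\le M/\beta$ on $F$, and $X:=\D$.
\end{itemize}
Then there is $\psi\in\mathcal{C}^\infty(X)$ such that, on $X$,
\begin{equation}\label{psi}
-CL_m\le\psi\le CM,\qquad\tfrac12|P_m|\le|\nabla\psi|\le C|P_m| .
\end{equation}
Moreover, for all $\tau\ge1$ and all $Z\in H^2(\D;\R^d)\cap H^1_0(\D;\R^d)$ vanishing on $\{|z|\le r_1\}$,
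\begin{equation}\label{carl2}
c\,\tau\int_\D\omega_{m,K}|Z|^2e^{2\tau\psi}\le\int_\D|\Delta Z|^2e^{2\tau\psi}+e^{C\tau M}\int_F|\dn Z|^2 .
\end{equation}
The constants are absolute in case (a), and depend only on $\beta$ in case (b).
\end{lemma}

\begin{proof}
$\bullet$ \textit{The harmonic part}: in case (a), let
\[
Q(z):=1/z,\qquad h(z):=-M\log|z|-2L_m(z).
\]
In case (b), take $Q$ from Lemma~\ref{lemturn}, and let $h(z):=-\re\int_0^zQP_m$. In both cases $h$ is harmonic on $X$, with $2\partial h=-QP_m$ and $1\le|Q|\le C$. In particular,
\[
|\nabla h|=|QP_m|,\qquad|z|\partial_rh=-\re(zQP_m).
\]
We claim that
\begin{equation}\label{hb}
-CL_m\le h\le CM\quad\text{on }X .
\end{equation}
In case (a), this follows from $L_m\ge M$. In case (b), the function $\re(zQP_m)$ is bounded and harmonic on $\D$. Its boundary values equal $|Q|\re P_m$ outside $F$, and have modulus at most $CM$ on $F$. By the maximum principle and \eqref{PL},
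\[
-CM\le\re(zQP_m)\le C(M+\re P_m)=2C\big(M+|z|\partial_rL_m\big)\quad\text{on }\D .
\]
By \eqref{PL} again, $|h|\le CM$ for $|z|\le\frac12$. Integrating along radii from $|z|=\frac12$ gives \eqref{hb}.

$\bullet$ \textit{The weight}: let
\[
\chi(z):=\frac14\int\Big|\frac{z-a}{1-\bar az}\Big|^2dm(a),\qquad
\psi:=h+K\big(e^{h/K}-1\big)+\chi .
\]
We have $0\le\chi\le M$ and $\Delta\chi=q_m$. By \eqref{PL},
\[
|\nabla\chi|\le\frac12\int\frac{1-|a|^2}{|1-\bar az|^2}\,dm(a)\le\frac12\re P_m .
\]
Since $h\le CM\le CK$, we also have $e^{h/K}\le C$ and $h\le K(e^{h/K}-1)\le CM$. Now
\[
\nabla\psi=(1+e^{h/K})\nabla h+\nabla\chi,\qquad
\Delta\psi=q_m+K^{-1}e^{h/K}|QP_m|^2 .
\]
These identities and \eqref{hb} give \eqref{psi}, as well as
\begin{equation}\label{om}
\Delta\psi\,\big(|\nabla\psi|^2+\varrho^{-2}\big)\ge c\,\omega_{m,K}.
\end{equation}
Taking radial limits, we obtain, almost everywhere,
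\begin{equation}\label{sign}
\dn\psi\le-|Q|\re P_m+\tfrac12\re P_m\le0\ \text{ on }\T\setminus F,\qquad\dn\psi\le CM\ \text{ on }F .
\end{equation}

$\bullet$ \textit{The estimate}: the functions $|1-\bar az|^{-4}$ and $e^{h/K}|QP_m|^2$ have harmonic logarithms. The gradients of these logarithms are at most $C/\varrho$. For the second function, this follows from $|\nabla h|\le CK/\varrho$, Cauchy's estimate $|Q'|\le C/\varrho$, and Harnack's estimate $|P_m'|\le2\re P_m/\varrho$. As $\Delta\psi$ is a positive combination of such functions, $\log\Delta\psi$ is subharmonic and $|\nabla\log\Delta\psi|\le C/\varrho$.

The same holds, uniformly for $s<1$ close to $1$, if $h(z)$ is replaced by $h(sz)$ in the definition of $\psi$. The resulting weight $\psi_s$ is smooth up to $\T$, so Lemma~\ref{lemcarl} applies to $\tau\psi_s$. Since $QP_m$ is bounded and has radial limits almost everywhere, dominated convergence as $s\to1$ gives \eqref{carl} for $\tau\psi$. Then \eqref{carl2} follows from \eqref{psi}, \eqref{om} and \eqref{sign}.
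\end{proof}

\subsection{Proof of Theorem \ref{thm3}}\label{secproof3}

Normalize $\|Y\|_{L^2(\Omega)}=1$, and fix a number $K\le2\K(\Lambda)$ as in Definition~\ref{defK}. We show that $Y$ is not too small on $\Omega_o$, then on each small disc centered in $\Omega_o$, and finally that $\Tn(Y)$ is not too small on $E$.

$\bullet$ \textit{An estimate near one boundary component}: fix $l$ and a measure $m$ satisfying \eqref{adm}. Its mass satisfies $M\le L_m(0)\le K$. The function $\hat Y:=Y\circ f_l$ satisfies $|\Delta\hat Y|\le\Lambda|f_l'|^2|\hat Y|$. Let $\kappa$ be a smooth radial cutoff that vanishes for $|z|\le r_1$ and equals $1$ for $|z|\ge r_2$. By Lemma~\ref{lemreg}, $Z:=\kappa\hat Y$ belongs to $H^2(\D)\cap H_0^1(\D)$, and
\[
\varepsilon(r):=\int_{r<|z|<1}|\Delta\hat Y|^2\longrightarrow0\quad\text{as }r\to1 .
\]
The commutator $\Delta Z-\kappa\Delta\hat Y$ is supported in $\{r_1\le|z|\le r_2\}$. By Caccioppoli's inequality, its squared $L^2$ norm is at most $C\Lambda\|Y\|^2_{L^2(\Omega_o)}$.

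Fix $r\in(\max\{r_4,R_\Lambda\},1)$. For $s<1$, let $m_s$ be the image of $m$ under $a\mapsto sa$. It has mass $M$ and compact support in $\D$, and $L_{m_s}(z)=L_m(sz)$. As $s\to1$, the functions $P_{m_s},q_{m_s},L_{m_s}$ converge to $P_m,q_m,L_m$ uniformly on $\{|z|\le r\}$. By \eqref{adm}, we can therefore fix $s$ such that
\[
\omega_{m_s,2K}\ge\tfrac14\Lambda^2(1+|f_l'|^4)\quad\text{on }\{r_1\le|z|\le r\}.
\]
Apply either case of Lemma~\ref{lemweight} to $m_s$, with $2K$ in place of $K$. If $\tau$ is at least a constant $\tau_o$, the contribution of $\kappa\Delta\hat Y$ on $\{|z|\le r\}$ is absorbed by the left-hand side of \eqref{carl2}. With $\psi^*:=\max_{r_1\le|z|\le r_2}\psi$, we obtain
\begin{equation}\label{collar}
c\int_{r_2<|z|<r}|f_l'|^2|\hat Y|^2e^{2\tau\psi}\le\Lambda e^{2\tau\psi^*}\|Y\|_{L^2(\Omega_o)}^2+e^{C\tau M}\Big(\int_F|\dn\hat Y|^2+\varepsilon(r)\Big).
\end{equation}
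The weight depends on $r$, but $c$, $C$ and $\tau_o$ do not.

$\bullet$ \textit{Lower bound on $\Omega_o$}: we use case (a) with $\tau=\tau_o$. By \eqref{adm} and \eqref{psi}, $|\psi|\le CK$ on $\{r_1\le|z|\le R_\Lambda\}$. Letting $r\to1$ in \eqref{collar} gives
\[
\int_{r_2<|z|\le R_\Lambda}|f_l'|^2|\hat Y|^2\le e^{CK}\|Y\|^2_{L^2(\Omega_o)}\qquad\text{for every }l .
\]
The part $\Omega'$ of $\Omega$ covered neither by the images of these annuli nor by $\Omega_o$ has area at most $1/(8\Lambda)$. Since $\|\nabla Y\|_{L^2}^2\le\Lambda$, Ladyzhenskaya's inequality yields
\[
\|Y\|^2_{L^2(\Omega')}\le|\Omega'|^{1/2}\|Y\|_{L^4}^2\le(2|\Omega'|)^{1/2}\|Y\|_{L^2}\|\nabla Y\|_{L^2}\le\tfrac12 .
\]
Consequently,
\begin{equation}\label{core}
\|Y\|_{L^2(\Omega_o)}\ge e^{-CK}.
\end{equation}

$\bullet$ \textit{Lower bound on small discs}: the decreasing radial weight $\psi=\tau(|z|^2/4-\log|z|)$ satisfies $\Delta\psi=\tau$ and $|\nabla\psi|\ge\tau/2$. Lemma~\ref{lemcarl} thus gives $c\tau^3\int|Z|^2e^{2\psi}\le\int|\Delta Z|^2e^{2\psi}$ for $Z$ compactly supported in $\D\setminus\{0\}$. Rescaling and cutting off, we get, for $B(x,4\eta)\subset\Omega$ and $\tau\ge C\Lambda^{2/3}$,
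\[
\|Y\|_{L^2(B(x,2\eta))}\le e^{C\tau}\|Y\|_{L^2(B(x,\eta))}+Ce^{-c\tau}.
\]
This is the usual three-ball inequality. Taking for $\tau$ a large multiple of $K$, we see that a lower bound of the form $e^{-CK}$ passes from $B(x,2\eta)$ to $B(x,\eta)$, with a larger $C$. For $\eta$ small, any two points of $\Omega_o$ are joined by a chain of boundedly many such discs, with consecutive centers at distance at most $\eta$. Covering $\Omega_o$ by discs of radius $\eta$ and using \eqref{core}, we obtain
\begin{equation}\label{discs}
b_\eta:=\min_{x\in\Omega_o}\|Y\|^2_{L^2(B(x,\eta))}\ge e^{-C_\eta K},
\end{equation}
where $C_\eta$ depends only on $\Omega$ and $\eta$.

$\bullet$ \textit{Lower bound on $E$}: choose $l$ such that $\hat E:=\T\cap\iota_l^{-1}(E)$ has length at least $c\alpha$. Since $\re P_{m_s}>0$, we have $|P_{m_s}|^{1/2}\le\sqrt2\re(P_{m_s}^{1/2})$. The mean value property gives $\int_\T|P_{m_s}|^{1/2}\le2\pi\sqrt{2M}$. By Chebyshev's inequality, there is $\beta>0$, depending only on $\Omega$ and $\alpha$, such that
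\[
F:=\hat E\cap\{|P_{m_s}|\le M/\beta\}
\]
has length at least $\beta$. We use case (b) with this set.

By \eqref{PL} and \eqref{psi}, we have $|\psi|\le CM$ and $cM\le|\nabla\psi|\le CM$ on $\{|z|\le r_4\}$. As $\psi$ has no critical point, its maximum on $\{|z|\le r_2\}$ is attained on the circle $\{|z|=r_2\}$, and it equals $\psi^*$. Starting from a maximum point, follow the gradient line of $\psi$ for a length $r_3-r_2$. We reach a point $z_1$ with $|z_1|\le r_3$ and $\psi(z_1)\ge\psi^*+2c_1M$, for a constant $c_1>0$.

Hence $\psi\ge\psi^*+c_1M$ on a disc of fixed radius around $z_1$, contained in $\{|z|<r_4\}$. This disc does not meet $\{|z|\le r_2\}$, where $\psi\le\psi^*$. Its image under $f_l$ contains $B(f_l(z_1),\eta)$, where $f_l(z_1)\in\Omega_o$ and $\eta>0$ depends only on $\Omega$ and $\alpha$. Dividing \eqref{collar} by $e^{2\tau(\psi^*+c_1M)}$ and letting $r\to1$, we get
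\[
c\,b_\eta\le\Lambda e^{-2c_1\tau M}+e^{C\tau M}\|\Tn(Y)\|_{L^2(E)}^2\qquad\forall\tau\ge\tau_o .
\]
Finally, take $\tau:=C_2K/M$, where $C_2\ge\tau_o$ is a large constant. By \eqref{discs} and $1\le\Lambda\le K^{3/2}$, the first term on the right is at most half of the left-hand side. Therefore $\|\Tn(Y)\|_{L^2(E)}\ge e^{-CK}$, which proves \eqref{obs}. \hfill$\square$

\section{Counterexamples}\label{sec5}

We first show that Theorem~\ref{thm1} needs both finite connectivity and dimension two. Let $\mathsf{C}\subset[-\frac12,\frac12]$ be the middle-thirds Cantor set, and let
\[
E_2:=\mathsf{C}\times\{0\},\qquad E_3:=\mathsf{C}\times[0,1]\times\{0\},\qquad\Omega_n:=(-1,1)^n\setminus E_n\quad(n=2,3).
\]
The domain $\Omega_2$ is infinitely connected. The domain $\Omega_3$ is homeomorphic to a ball: replacing $x_2$ by $\int_{-1/2}^{x_2}\operatorname{dist}((x_1,t,x_3),\partial\Omega_3)^{-1}dt$ maps it onto $(-1,1)\times\R\times(-1,1)$. The part of $E_n$ inside the cube has Hausdorff dimension greater than $n-2$. It is therefore nonpolar, and it has positive harmonic measure in $\Omega_n$.

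The next statement imposes no condition on $E_n$, so it covers every way of applying a bounded control there.

\begin{proposition}
Let $n\in\{2,3\}$, let $\lambda>\lambda_n:=\pi^2(n+3)/4$ be constant, and let $u_o:=\sin(\pi x_n)\prod_{j<n}\cos(\pi x_j/2)$. Let $u$ be continuous on $([-1,1]^n\setminus E_n)\times[0,+\infty)$ and bounded on bounded time intervals. Assume that $u$ solves $\partial_tu=\Delta u+\lambda u$ in $\Omega_n$, vanishes on the faces of the cube, and equals $u_o$ at $t=0$. Then $\|u(\cdot,t)\|_{L^\infty}\ge e^{(\lambda-\lambda_n)t}$ for all $t\ge0$.
\end{proposition}

\begin{proof}
Let $u^-$ be the odd part of $u$ with respect to $x_n$. The function $p:=e^{-\lambda t}u^--e^{-\lambda_nt}u_o$ solves $\partial_tp=\Delta p$ on the upper half-cube. It is bounded for $t\le T$, and it vanishes on the parabolic boundary outside $E_n\times[0,T]$.

The set $E_n$ has measure zero in the hyperplane $\{x_n=0\}$, so it has open neighborhoods there with summable measures. The sum $\Pi$ of the Poisson integrals of their indicators is positive and harmonic on $\{x_n>0\}$, and it tends to $+\infty$ at $E_n$. The maximum principle gives $|p|\le\varepsilon\Pi$ for every $\varepsilon>0$. Hence $u^-=e^{(\lambda-\lambda_n)t}u_o$.
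\end{proof}

\begin{remark}
Some geometric hypothesis is also needed in Theorem~\ref{thm2}, because of an obstruction of the kind found in \cite{Miller} for unbounded domains. Let $\lambda=0$, and suppose that a control bounded by $A$ steers $u_o=1$ to zero at time $T$. The maximum principle gives $e^{T\Delta}1\le A\,\Hl\one_E$. On the other hand, $e^{T\Delta}1\ge e^{-6T/\eta^2}$ at the center of any disc of radius $\eta$ in $\Omega$, by comparison with the first eigenfunction of that disc. Let $E$ be one side of a square, and attach discs of radii $\eta_k\to0$ to the opposite side. Take the connecting corridors so narrow that $\Hl\one_E\le e^{-k/\eta_k^2}$ at the centers of the discs. Then no $T$ and $A$ are possible, although Theorem~\ref{thm1} applies.
\end{remark}

\section{Conclusion and Perspectives}

On bounded, finitely connected planar domains without isolated boundary points, positive harmonic measure characterizes the boundary sets that stabilize the heat equation in the max norm at every rate. A static feedback of finitely many modes suffices. For $\mathcal{C}^0$ domains, and for domains with $\log G\in L^1(\Omega)$, switching between these feedbacks gives stabilization in any prescribed time.

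We do not claim that the overshoot $e^{C\sigma^{2/3}}$ is optimal. The results of \cite{CoronNguyen,Xiang} suggest asking whether $e^{C\sqrt\sigma}$ holds on all planar $\mathcal{C}^0$ domains. Output feedback from flux measurements on a set of positive harmonic measure is not treated here. In $3$-D, Section~\ref{sec5} shows that a further condition on the domain or on the actuated set is required, and it remains to be identified.

\appendix
\section{Appendix}

\subsection{Proof of Lemma \ref{lemreg}}\label{appA}

The argument uses the planar principle that a region of small area is a small perturbation of the Laplacian; compare \cite{CM}. Here the constants may depend on $Y$ and $\Lambda$. Let $\tilde Y:=Y\circ f$ and $\rho(z):=\operatorname{dist}(z,\partial\Oc)$. The Dirichlet integral and the Green function are conformally invariant. Hence $\tilde Y\in H^1_0(\Oc)$, and
\begin{equation}\label{rep}
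|\tilde Y(z)|\le\Lambda\int_\Oc G_\Oc(z,a)|f'(a)|^2|\tilde Y(a)|\,dA(a).
\end{equation}
Since $\Oc$ is smooth, $G_\Oc(z,a)\le C\log\big(1+\rho(z)\rho(a)/|z-a|^2\big)$ \cite[Ch.~6]{CZ}.

For $\eta>0$, let $\varepsilon_\eta:=\int_{\{\rho<2\eta\}}|f'|^2$. It tends to $0$ with $\eta$, because $\int_\Oc|f'|^2=|\Omega|$. The mean value inequality gives $\rho^2|f'|^2\le|\Omega|$ on $\Oc$, and $\rho^2|f'|^2\le\varepsilon_\eta$ on $\{\rho<\eta\}$. Define
\[
\mathcal{G}g(z):=\Lambda\int_{\{\rho<\eta\}}G_\Oc(z,a)|f'(a)|^2g(a)\,dA(a).
\]
If $|a-z|\ge\rho(z)/2$, then $\rho(a)\le3|a-z|$, so $G_\Oc(z,a)\le C\min\{1,\rho(z)/\rho(a)\}$. On the disc $B(z,\rho(z)/2)$, the function $\rho$ is comparable to $\rho(z)$, and the integral of $G_\Oc(z,\cdot)$ is at most $C\rho(z)^2$. Therefore $\mathcal{G}1\le C\varepsilon_\eta$ and $\mathcal{G}\rho\le C\varepsilon_\eta\rho$. Fix $\eta$ such that $C\varepsilon_\eta\le\frac12$.

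The part of \eqref{rep} coming from $\{\rho\ge\eta\}$ is the Green potential of a bounded function, so it is at most $C_3\rho$. Iterating $|\tilde Y|\le C_3\rho+\mathcal{G}|\tilde Y|$ gives $|\tilde Y|\le2C_3\rho+2^{-k}\|Y\|_{L^\infty}$ for every $k$. Hence $|\tilde Y|\le2C_3\rho$, and
\[
|\Delta\tilde Y|\le C\rho|f'|^2\le C|f'|\in L^2(\Oc).
\]
Elliptic regularity on $\Oc$ gives $\tilde Y\in H^2(\Oc)$. \hfill$\square$

\subsection{Proof of Lemma \ref{lemK}}\label{appB}

$\bullet$ \textit{Item (i)}: fix $l$. Let $\Psi(t):=\min\{t^2,t^{2/3}\}$ and $t(a):=\Lambda\varrho(a)^2|f_l'(a)|^2$, and define
\begin{equation}\label{mgen}
m:=C_4\Big(\Lambda^{2/3}\delta_0+\one_{\{r_1\le|a|<1\}}\,\Psi(t(a))\,\varrho(a)^{-2}\,dA(a)\Big).
\end{equation}
Since $\Psi(t)\le t$, the mass of $m$ is at most $C_4(\Lambda^{2/3}+\Lambda|\Omega|)$.

Let $r_1\le|z|<1$. The map $f_l$ is univalent on $B(z,\varrho(z))$. By Koebe's distortion theorem, $t(a)$ is comparable to $t(z)$ for $a\in B(z,\varrho(z)/2)$. At least half of this disc lies in $\{|a|\ge r_1\}$, and on it $|1-\bar az|\le3\varrho(z)\le6\varrho(a)$. Hence, for a large absolute constant $C_4$, we have at $z$
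\[
q_m\ge\Lambda^{2/3}+\Psi(t)\varrho^{-2},\qquad\re P_m\ge\Lambda^{2/3}+\Psi(t)\varrho^{-1}.
\]
Since $\Psi(t)^3+\Psi(t)\ge t^2$, it follows that, for every $K>0$,
\[
\omega_{m,K}\ge\Lambda^2+t^2\varrho^{-4}=\Lambda^2(1+|f_l'|^4).
\]
As $L_m$ is bounded on $\{|z|\le R_\Lambda\}$, condition \eqref{adm} holds for all large $K$.

$\bullet$ \textit{Item (ii)}: we have $L_m\le\int\log(2e/\varrho(a))\,dm(a)$ on $\D$. Moreover, $\sum_{k\ge0}2^{-k}\Psi(2^kx)\le Cx$ for $x\ge0$. Using \eqref{mgen} with $\Lambda=2^k$, we obtain
\[
\sum_{k\ge0}2^{-k}\K(2^k)\le C+C\sum_l\int_{r_1\le|a|<1}|f_l'|^2\log\frac{2e}{\varrho}.
\]
Near $\T$, we have $G\circ f_l\le C\varrho$. So the right-hand side is at most $C+C\int_\Omega|\log G|$.

$\bullet$ \textit{Item (iii)}: the boundary consists of disjoint Jordan curves, so $f_l$ extends continuously to $\T$, and $\gamma(\theta):=f_l(e^{i\theta})$ is a simple closed curve. Locally, this curve is a graph over a line, so its projection on that line is strictly monotone. We can therefore cover $\T$ by finitely many open arcs $I_j$, each point lying in at most two of them, such that $\re(e_j\gamma)$ is strictly increasing on $I_j$ for some $e_j\in\T$. If $I_j$ and $I_{j'}$ overlap, then $e_j\ne-e_{j'}$. Hence, for a smooth partition of unity $(\chi_j)$ subordinate to the arcs, the function $\mathbf{e}:=\sum_j\chi_je_j$ does not vanish. With $\gamma'$ taken in the sense of distributions,
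\[
\nu:=\frac1{2\pi}\re(\mathbf{e}\gamma')=\frac1{2\pi}\sum_j\chi_j\,d\re(e_j\gamma)
\]
is a finite positive measure on $\T$. We claim that
\begin{equation}\label{claim}
P_\nu(z)=i\,\mathbf{e}(\theta)\,zf_l'(z)+O(1)\qquad\text{for }z=re^{i\theta},\ r_1\le r<1 .
\end{equation}

Let $\mathcal{P}$ denote the Poisson extension, and $\mathsf{p}_r$ its kernel. The Fourier coefficients $\hat\gamma_k$ are the Laurent coefficients of $f_l$. They are bounded, and they are $O(r_0^{|k|})$ for $k<0$. Hence $\mathcal{P}[\gamma'](z)=izf_l'(z)+O(1)$ for $|z|\ge r_1$. Since $\mathbf{e}$ is smooth, it also follows that the Fourier coefficients $c_k$ of $\mathbf{e}\gamma'$ satisfy $\sum_{k\le0}|c_k|<+\infty$. Therefore
\[
P_\nu(z)=\re c_0+\sum_{k\ge1}(c_k+\overline{c_{-k}})z^k=\mathcal{P}[\mathbf{e}\gamma'](z)+O(1).
\]
Finally,
\[
\mathcal{P}[\mathbf{e}\gamma'](z)-\mathbf{e}(\theta)\mathcal{P}[\gamma'](z)=-\int_{\theta-\pi}^{\theta+\pi}\partial_t\Big[\mathsf{p}_r(\theta-t)\big(\mathbf{e}(t)-\mathbf{e}(\theta)\big)\Big]\gamma(t)\,dt .
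\]
This is bounded, because $\gamma$ is bounded and $\int_{-\pi}^\pi(\mathsf{p}_r(t)+|t\,\mathsf{p}_r'(t)|)\,dt\le C$. This proves \eqref{claim}.

By \eqref{PL} and \eqref{claim}, we have $2\partial_rL_\nu=\partial_r\re(i\,\mathbf{e}(\theta)f_l)+O(1)$ for $r\ge r_1$. Since $f_l$ is bounded, $L_\nu$ is bounded on $\D$. Moreover, $\re P_\nu\ge0$ and \eqref{claim} give
\[
|1+P_\nu|\ge\max\{1,|P_\nu|\}\ge c\,(1+|f_l'|)\quad\text{on }\{r_1\le|z|<1\}.
\]
Take $m:=\tau(\nu+\delta_0)$ and $K:=C_5\tau$, where $C_5\ge1$ is so large that $L_m\le K$ on $\D$ for every $l$. Then
\[
\omega_{m,K}\ge K^{-1}|P_m|^4\ge c\,\tau^3(1+|f_l'|^4)\quad\text{on }\{r_1\le|z|<1\}.
\]
Thus \eqref{adm} holds for $\tau=C\Lambda^{2/3}$. \hfill$\square$

\begin{thebibliography}{99}
\footnotesize
\bibitem{Barbu} V.~Barbu, ``Boundary stabilization of equilibrium solutions to parabolic equations,'' \emph{IEEE Trans. Autom. Control}, vol.~58, pp.~2416--2420, 2013.
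\bibitem{Munteanu} I.~Munteanu, ``Stabilisation of parabolic semilinear equations,'' \emph{Int. J. Control}, vol.~90, pp.~1063--1076, 2017.
\bibitem{LMP} H.~Lhachemi, I.~Munteanu, and C.~Prieur, ``Boundary output feedback stabilization for 2-D and 3-D parabolic equations,'' \emph{Automatica}, vol.~176, Art.~no.~112259, 2025.
\bibitem{OBMBS} M.~A.~Ouchdiri, M.~C.~Belhadjoudja, M.~Maghenem, S.~Benjelloun, and A.~Saoud, ``$H^2$ stabilization of the 2-D and 3-D heat equation via modal decomposition,'' arXiv:2604.25909, 2026.
\bibitem{Vazquez} R.~Vazquez, ``Output-feedback boundary control of reaction--diffusion PDEs on arbitrary Lipschitz domains: A target-domain approach,'' arXiv:2606.16345, 2026.
\bibitem{CoronNguyen} J.-M.~Coron and H.-M.~Nguyen, ``Null controllability and finite time stabilization for the heat equations with variable coefficients in space in one dimension via backstepping approach,'' \emph{Arch. Ration. Mech. Anal.}, vol.~225, pp.~993--1023, 2017.
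\bibitem{Xiang} S.~Xiang, ``Quantitative rapid and finite time stabilization of the heat equation,'' arXiv:2010.04696, 2020.
\bibitem{Lin} F.-H.~Lin, ``Nodal sets of solutions of elliptic and parabolic equations,'' \emph{Comm. Pure Appl. Math.}, vol.~44, pp.~287--308, 1991.
\bibitem{Tolsa} X.~Tolsa, ``Unique continuation at the boundary for harmonic functions in $C^1$ domains and Lipschitz domains with small constant,'' arXiv:2004.10721, 2020.
\bibitem{Vita} S.~Vita, ``Boundary unique continuation in planar domains by conformal mapping,'' arXiv:2405.04388, 2024.
\bibitem{AEWZ} J.~Apraiz, L.~Escauriaza, G.~Wang, and C.~Zhang, ``Observability inequalities and measurable sets,'' \emph{J. Eur. Math. Soc.}, vol.~16, pp.~2433--2475, 2014.
\bibitem{BurqZuily} N.~Burq and C.~Zuily, ``A remark on quantitative unique continuation from subsets of the boundary of positive measure,'' arXiv:2110.14282, 2021.
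\bibitem{CLL} L.~Chen, H.~Liu, and H.~Liu, ``Boundary spectral inequalities from measurable sets on $W^{2,\infty}$ manifolds and their applications,'' arXiv:2608.21039, 2026.
\bibitem{IUY} O.~Imanuvilov, G.~Uhlmann, and M.~Yamamoto, ``The Calder\'on problem with partial data in two dimensions,'' \emph{J. Amer. Math. Soc.}, vol.~23, pp.~655--691, 2010.
\bibitem{Conway} J.~B.~Conway, \emph{Functions of One Complex Variable II}. Springer, 1995.
\bibitem{GM} J.~B.~Garnett and D.~E.~Marshall, \emph{Harmonic Measure}. Cambridge University Press, 2005.
\bibitem{Davies} E.~B.~Davies, \emph{Heat Kernels and Spectral Theory}. Cambridge University Press, 1989.
\bibitem{SS} W.~Smith and D.~A.~Stegenga, ``Exponential integrability of the quasi-hyperbolic metric on H\"older domains,'' \emph{Ann. Acad. Sci. Fenn. Ser. A I Math.}, vol.~16, pp.~345--360, 1991.
\bibitem{LR} G.~Lebeau and L.~Robbiano, ``Contr\^ole exact de l'\'equation de la chaleur,'' \emph{Comm. Partial Differential Equations}, vol.~20, pp.~335--356, 1995.
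\bibitem{Hormander} L.~H\"ormander, ``$L^2$ estimates and existence theorems for the $\bar\partial$ operator,'' \emph{Acta Math.}, vol.~113, pp.~89--152, 1965.
\bibitem{Pommerenke} Ch.~Pommerenke, ``\"Uber die analytische Kapazit\"at,'' \emph{Arch. Math.}, vol.~11, pp.~270--277, 1960.
\bibitem{Miller} L.~Miller, ``On the null-controllability of the heat equation in unbounded domains,'' \emph{Bull. Sci. Math.}, vol.~129, pp.~175--185, 2005.
\bibitem{CM} M.~Cranston and T.~R.~McConnell, ``The lifetime of conditioned Brownian motion,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~65, pp.~1--11, 1983.
\bibitem{CZ} K.~L.~Chung and Z.~Zhao, \emph{From Brownian Motion to Schr\"odinger's Equation}. Springer, 1995.
\end{thebibliography}
\end{document}
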